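# Finite-Time Score-Based Kernels Are Universal Exactly at Exponential Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score-based calibration test of Glaser et al. (2023) needs a universal kernel between unnormalized densities. They prove universality for kernels that compare scores directly, on bounded sets of densities over a compact domain, and ask whether Langevin diffusions run for a finite time can be compared instead. We answer this for random as well as deterministic times. Fix any smooth positive base density on $\mathbb R^d$, $d\ge2$, and any independent horizon whose law has a bounded density near zero. We show that the resulting kernel is universal if and only if the horizon is exponential. In that case universality holds on all positive $C^2$ densities, with no norm bound or tail condition. We also give a universal kernel with a deterministic time budget, and derive the consequences for calibration testing.

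## 1 Introduction

A probabilistic model is calibrated if the outcome, given the prediction, has the predicted distribution. Kernel tests of this property (Widmann et al., 2021) compare predictions through a kernel on distributions. When predictions are unnormalized densities, the usual choices of kernel are hard to evaluate, because they require samples from each prediction.

Glaser et al. (2023) addressed this by combining the conditional Stein test of Jitkrittum et al. (2020) with two kernels that use only scores. Their main guarantee, Propositions 4.1 and 4.2, is universality on Sobolev-bounded sets of densities over a compact domain. They also relate their second kernel to the following procedure: run the Langevin diffusion of each density from a base measure for a time $t$, and compare the resulting laws. The limit $t\to0$ gives a score kernel, and $t\to\infty$ gives the exponentiated maximum mean discrepancy (MMD) kernel. They leave the times $0<t<\infty$ open.

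The issue is whether the law of a stopped diffusion determines its target. Known identifiability results use more information:

- A gradient drift is determined by marginals over a time interval, or by their time integral and endpoints (Hashimoto et al., 2016). Yu and Li (2026) treat general drifts, given a time interval and a generic initial law.
- It is also determined by a steady state with known sources and sinks (Weinreb et al., 2018).
- Three randomly timed marginals identify it within a countable family (Guan et al., 2026).

Soulsby et al. (2026) consider a single time-mixed marginal and conjecture a form of identifiability. At a deterministic time, non-uniqueness is known for sources and zeroth-order coefficients of parabolic equations (Isakov, 1991; Cristofol and Kawano, 2026). Uniqueness is known for certain one-dimensional drift problems (Cen et al., 2025). Cox et al. (2011) used exponential times to construct one-dimensional martingale diffusions with a given marginal.

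**Contributions.** Theorem 3.2 classifies the horizons that give a universal kernel.

- Exponential horizons of any mean do so on all of $\mathbb R^d$. The idea of reducing to an elliptic equation comes from Hashimoto et al. and Weinreb et al. We add a uniqueness argument that needs no condition at infinity.
- Every other admissible horizon fails, for every smooth positive base density. This is the main work of the paper. It covers deterministic, uniform and Erlang horizons, and horizons arbitrarily close to exponential.

Proposition 3.5 restores universality within a fixed time budget. Section 4 applies these results to calibration tests.

## 2 Background

**Notation.** Let $\mathcal P$ be the set of positive $C^2$ probability densities on $\mathbb R^d$, with the topology of locally uniform convergence of the scores $s_p=\nabla\log p$. We identify densities with measures. The base measure $\nu$ has a smooth positive density, for example the standard Gaussian. For $p\in\mathcal P$, consider
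$$\mathrm dX_s=s_p(X_s)\,\mathrm ds+\sqrt2\,\mathrm dW_s,\qquad X_0\sim\nu .$$
Its generator is $L_pf=p^{-1}\operatorname{div}(p\nabla f)$. Since $p$ has finite mass, the diffusion is recurrent and does not explode (Fukushima et al., 2011, Section 1.6). The MMD is taken with respect to a Gaussian kernel on $\mathbb R^d$, and $B_R$ is the centered ball of radius $R$.

### 2.1 Score-Based Calibration Tests

Let $P$ be a random prediction in $\mathcal P$ and $Y$ the outcome. Let $l$ be a $C^2$ kernel on $\mathbb R^d$, bounded together with its derivatives, and put $\xi_p(y)=s_p(y)l(y,\cdot)+\nabla_yl(y,\cdot)$. For a bounded kernel $K$ on $\mathcal P$, the kernel calibration-conditional Stein discrepancy of Glaser et al. is
$$\operatorname{KCCSD}=\big\|\mathbb E\,[K(P,\cdot)\otimes\xi_P(Y)]\big\|^2 .$$

### 2.2 Universal Kernels

We call $K$ *universal* if it has both of the following properties.

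1. Its reproducing kernel Hilbert space is dense in $C(\mathcal C)$ for every compact $\mathcal C\subset\mathcal P$.
2. $\iint K\,\mathrm d\Pi\,\mathrm d\Pi>0$ for every nonzero finite signed Borel measure $\Pi$ on $\mathcal P$.

The first is the notion used by Glaser et al. The second dispenses with compactness.

**Lemma 2.1.** *Let $\phi$ be a continuous map from $\mathcal P$ to a separable Hilbert space. The kernel $\exp(-\|\phi(p)-\phi(q)\|^2/2\sigma^2)$ has both properties if $\phi$ is injective, and neither otherwise.*

*Proof.* Let $\phi$ be injective. Property 1 is Theorem 2.2 of Christmann and Steinwart (2010). The Gaussian kernel on a separable Hilbert space has property 2 (Ziegel et al., 2024, Theorem 3.1). The space $\mathcal P$ is a continuous image of a Borel subset of $C^2(\mathbb R^d)$, so every $\Pi$ is carried by a $\sigma$-compact set. Hence $\phi_\#\Pi=0$ implies $\Pi=0$.

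If $\phi(p)=\phi(q)$ with $p\ne q$, take $\mathcal C=\{p,q\}$ and $\Pi=\delta_p-\delta_q$. ∎

## 3 Kernels from Stopped Diffusions

A *horizon* is a random time $\tau\in(0,\infty)$ independent of the diffusion. It is *admissible* if the restriction of its law to some interval $(0,s_0)$ has a bounded density. That density may be zero, and nothing is assumed on $[s_0,\infty)$. In particular, deterministic horizons are admissible.

**Definition 3.1 (Stopped diffusion kernel).** Let $\mu_p^\tau$ be the law of $X_\tau$. For $\sigma>0$, set
$$K_\tau(p,q)=\exp\big(-\operatorname{MMD}^2(\mu^\tau_p,\mu^\tau_q)/2\sigma^2\big).$$

Simulating $X_\tau$ uses only the score, and the diffusion does not have to reach equilibrium.

**Theorem 3.2.** *Let $d\ge2$, let $\nu$ be any smooth positive density, and let $\tau$ be admissible. The following are equivalent:*

*(a) $K_\tau$ is universal;*

*(b) $p\mapsto\mu_p^\tau$ is injective on $\mathcal P$;*

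*(c) $\tau$ is exponentially distributed.*

*The implications (c) ⇒ (b) ⇔ (a) also hold for $d=1$.*

*Proof.* Suppose $s_{p_n}\to s_p$ locally uniformly. By Girsanov's theorem, the paths stopped on leaving a ball converge in total variation on bounded time intervals. The limiting diffusion does not explode, so the laws at each time converge in total variation. Hence so do the laws $\mu^\tau_{p_n}$.

The Gaussian mean embedding is injective and continuous in total variation, so Lemma 2.1 gives (a) ⇔ (b). The next two propositions give (b) ⇔ (c). ∎

### 3.1 Exponential Horizons

**Proposition 3.3.** *If $\tau$ is exponential and $p,q\in\mathcal P$ satisfy $\mu_p^\tau=\mu_q^\tau$, then $p=q$.*

The proof is given in Section A. For an exponential horizon, the stopped law is proportional to the occupation measure before stopping. It therefore supplies both the coefficient and the right-hand side of an elliptic equation for $\log p$.

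### 3.2 All Other Horizons

**Proposition 3.4.** *Let $d\ge2$ and let $\tau$ be admissible and not exponential. There are distinct $p,q\in\mathcal P$ with $\mu_p^\tau=\mu_q^\tau$. They can be chosen so that $\log(p/\nu)$ and $\log(q/\nu)$ are bounded and have gradients in $L^2(\nu)$.*

The proof is given in Sections B and C. If $\tau$ has memory, a particle's chance of still being in a state at time $\tau$ depends on when it arrived. The effect may be very small, but we build a finite network in which many copies of it add up and reverse the sign of a Jacobian. Degree theory then gives two solutions. We transfer them to exact solutions for diffusions by placing the network in a small box with thin walls.

For $\tau\equiv t$, this answers the question of Glaser et al. negatively. Any feature computed from the time-$t$ law, including its score, identifies two distinct densities. It can define a Hilbertian pseudometric, but not a metric.

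### 3.3 A Universal Kernel with a Fixed Time Budget

Theorem 3.2 excludes every bounded admissible horizon. Recording two positions along each path removes the obstruction.

**Proposition 3.5.** *Let $d\ge1$, $t>0$, and let $\upsilon$ be uniform on $(0,t)$. The product kernel $K_tK_\upsilon$ is universal.*

The proof is given in Section A. For $d\ge2$, neither factor is universal alone.

## 4 Consequences for Calibration Tests

**Proposition 4.1.**

*(i) Let $K$ be $K_\tau$ with $\tau$ exponential, or $K_tK_\upsilon$. If $\mathbb E\|\xi_P(Y)\|<\infty$, then $\operatorname{KCCSD}=0$ if and only if $\mathbb E[\xi_P(Y)\mid P]=0$ almost surely.*

*(ii) Let $d\ge2$ and $s_\nu\in L^1(\nu)$, and let $\tau$ be admissible and not exponential. For $K=K_\tau$, there is a miscalibrated model with two possible predictions whose KCCSD vanishes for every $l$.*

The proof is given in Section D. The condition in (i) says that the ordinary kernel Stein discrepancy between $P$ and the conditional law of $Y$ vanishes. It is equivalent to calibration whenever that discrepancy separates these laws (see Chwialkowski et al., 2016). In (ii), no choice of outcome kernel or bandwidth helps.

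## 5 Conclusion

Score-based kernels extend to universal kernels at every finite time scale. Among admissible horizons in dimension at least two, a single stopped law suffices exactly when the horizon is memoryless.

We do not classify horizons for $d=1$, or horizons that are not admissible. The results concern exact diffusions and population discrepancies. Time discretization and finite-sample power remain to be studied.

# Supplementary Material

## A Injectivity from the Occupation Measure

**Lemma A.1.** *Let $m$ be a positive $C^1$ density, and let $\lambda$ be a finite signed measure of total mass zero. At most one $p\in\mathcal P$ satisfies*
$$\int\nabla\log(m/p)\cdot\nabla f\,\mathrm dm=-\int f\,\mathrm d\lambda\qquad\text{for all }f\in C_c^1. \tag{A.1}$$

*Proof.* Put $a=\log(m/p)$. Take cutoffs $0\le\chi_R\le1$, equal to one on $B_R$, with $|\nabla\chi_R|\le C/R$. For $k\in\mathbb R$, test (A.1) with $\chi_R^2h$, where $h=(1+e^{a-k})^{-1}$. This gives
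$$I_R:=\int\chi_R^2h(1-h)|\nabla a|^2\mathrm dm=\int\chi_R^2h\,\mathrm d\lambda+2\int\chi_Rh\,\nabla a\cdot\nabla\chi_R\,\mathrm dm .$$
Since $mh/(1-h)=e^kp$, the last term is at most $Ce^{k/2}I_R^{1/2}/R$ in absolute value. Letting $R\to\infty$,
$$\int h(1-h)|\nabla a|^2\mathrm dm=\int h\,\mathrm d\lambda .$$
The right side is bounded and tends to zero as $k\to\pm\infty$. Integrating over $k\in[-N,N]$ yields
$$\int_{\{|a|\le N\}}|\nabla a|^2\,\mathrm dm=o(N). \tag{A.2}$$

Let $q$ be another solution, and put $b=\log(m/q)$ and $w=a-b$. Then $\int\nabla w\cdot\nabla f\,\mathrm dm=0$ for all $f\in C^1_c$. Choose
$$f=\chi_R\,\zeta(a/N)\,\zeta(b/N)\arctan w,$$
where $\zeta\ge0$ is smooth, supported in $[-1,1]$, and equal to one near zero. By (A.2) for $a$ and $b$, the term with $\nabla\chi_R$ vanishes as $R\to\infty$. We are left with
$$\int\zeta(a/N)\zeta(b/N)\frac{|\nabla w|^2}{1+w^2}\,\mathrm dm\le\frac CN\int_{\{|a|,|b|\le N\}}\big(|\nabla a|^2+|\nabla b|^2\big)\mathrm dm=o(1).$$
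By Fatou's lemma, $w$ is constant. Both densities have mass one, so $p=q$. ∎

*Proof of Propositions 3.3 and 3.5.* Let $f\in C_c^\infty$. If $\tau$ is exponential with mean $t$, Dynkin's formula gives
$$\int L_pf\,\mathrm dm=\int f\,\mathrm d\lambda,\qquad m=\mu_p^\tau,\quad\lambda=(\mu_p^\tau-\nu)/t .$$
The same identity holds with $m=\mu_p^\upsilon$ and $\lambda=(\mu_p^t-\nu)/t$.

The diffusion has positive continuous densities at positive times. With interior elliptic regularity, this shows that $m$ is positive and $C^1$ in both cases. Integration by parts gives (A.1), so $(m,\lambda)$ determines $p$. This proves Proposition 3.3. For Proposition 3.5, apply Lemma 2.1 to the pair of mean embeddings of $\mu_p^t$ and $\mu_p^\upsilon$. ∎

## B A Finite Network with Two Solutions

In Sections B and C, $\tau$ is admissible and not exponential. Put
$$F(r)=\mathbb Ee^{-r\tau},\qquad\bar F(r)=(1-F(r))/r .$$
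Admissibility gives $F(r)\le C/(1+r)$.

Let $\mathbb G$ be the following graph on $\{0,\dots,n\}$. The vertices $1,\dots,n-1$ form a path. The *ground* $0$ and the *sink* $n$ are adjacent to every other vertex.

*Data* consist of initial masses $v\in(0,\infty)^n$, target masses $\rho\in(0,\infty)^n$, and symmetric weights $\kappa_{ij}$ that are positive on the edges of $\mathbb G$ and zero elsewhere. For $a\in\mathbb R^n$, with $a_0=0$, define
$$\pi_i=\rho_ie^{-a_i},\qquad c_{ij}=\kappa_{ij}\frac{a_i-a_j}{e^{a_i}-e^{a_j}},\qquad Q_{ij}=\frac{c_{ij}}{\pi_i}=\frac{\kappa_{ij}}{\rho_i}\beta(a_i-a_j).$$
Here $i\ge1$, $j\ne i$, $\beta(x)=x/(1-e^{-x})$, and quotients are extended by continuity. These are rates of Scharfetter–Gummel (1969) type.

Let $Q$ be the $n\times n$ generator with these rates, killed on reaching the ground. Using row vectors, set
$$m(a,s)=\pi+(v-\pi)e^{sQ},\qquad m(a)=\mathbb E\,m(a,\tau),\qquad R_i(a)=\log\frac{\rho_i}{m_i(a)} .$$
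The vector $m(a,s)$ starts at $v$ and solves $\dot m=mQ+(c_{i0})_i$. Thus the ground is a reservoir, and all $m_i$ are positive.

**Proposition B.1.** *For some $n$ and some data, there are disjoint bounded open sets $O_1,O_2\subset\mathbb R^n$ such that, for $k=1,2$, $R\ne0$ on $\partial O_k$ and $\deg(R,O_k,0)\ne0$.*

We first bound the zeros, and then construct local degrees of opposite sign.

**Lemma B.2.** *The zeros of $R$ are bounded, uniformly over compact sets of data.*

*Proof.* Suppose a sequence of zeros is unbounded. Pass to a subsequence along which each $a_i$ has a limit in $[-\infty,\infty]$.

Suppose $I=\{i:a_i\to-\infty\}$ is nonempty. The inflow from the ground to $I$ tends to infinity, and all rates leaving $I$ tend to zero. So the mass in $I$ tends to infinity at each positive time. By Fatou's lemma this contradicts $m(a)=\rho$.

Otherwise $a$ is bounded below. We may assume that a fixed $i$ maximizes $a_i$, so that $a_i\to\infty$. Its exit rate $k=-Q_{ii}$ tends to infinity, while the rates into $i$ stay bounded. The mass contributed by the ground increases with time, so $|m(a,s')|_1\le|v|_1+|m(a,s)|_1$ for $s'\le s$. Therefore
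$$m_i(a,s)\le v_ie^{-ks}+\frac Ck\big(1+|m(a,s)|_1\big).$$
Taking expectations at $s=\tau$ gives $\rho_i\le v_iF(k)+C/k\to0$, a contradiction. ∎

**Lemma B.3.** *For some $n$, there are two sets of data and a ball on which the corresponding maps $R$ have degrees $+1$ and $-1$.*

*Proof.* **Step 1: memory.** Suppose a vertex has initial mass $v$, no inflow, and total exit rate $\alpha$. Its mass at time $\tau$ is $vF(\alpha)$. An outgoing edge of rate $y/v$ carries the total flux $J=y\bar F(\alpha)$ before $\tau$. If that edge leads to a vertex with exit rate $b$, it contributes mass $\eta(\alpha)J$ there at time $\tau$, where
$$\eta(\alpha)=\frac{F(\alpha)-F(b)}{(b-\alpha)\bar F(\alpha)}>0 .$$

Suppose $\eta$ were constant for every $b>0$. Letting $\alpha\to\infty$ gives $\eta\equiv F(b)$, which rearranges to $F(\alpha)\bar F(b)=F(b)\bar F(\alpha)$. Then $\bar F/F$ is a constant $t$, so $F(r)=1/(1+tr)$ and $\tau$ is exponential. We can therefore fix $b,\alpha,\alpha'>0$ with $\eta(\alpha')<\eta(\alpha)$.

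**Step 2: amplification.** Let the path alternate between *sources* $j=0,\dots,2N$ and *relays* $j=1,\dots,2N$, with relay $j$ between sources $j-1$ and $j$. Thus $n=4N+2$. Consider the following directed chain.

- Only the sources have initial mass, and the sink is absorbing.
- Each source has a left and a right outgoing edge. The leftmost edge leads to the ground, the rightmost to the sink, and the others to the neighboring relays. These $n$ edges form a spanning tree of $\mathbb G$.
- Source $j$ has total rate $\alpha_j$, equal to $\alpha$ for even $j$ and $\alpha'$ for odd $j$.
- Relay $j$ has one outgoing *side edge*, of rate $b$. It leads to the sink if $j\in I$ and to the ground otherwise. The set $I$ will be chosen below.

Write $\eta_j=\eta(\alpha_j)$, and let $J_j^\pm$ be the right and left fluxes of source $j$. The masses at time $\tau$ satisfy
$$J_j^-=v^{\rm src}_j-m_j^{\rm src}-J_j^+,\qquad m_j^{\rm rel}=\eta_{j-1}J_{j-1}^++\eta_jJ_j^-,$$
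$$m_n=J_{2N}^++\sum_{j\in I}\big(J_{j-1}^++J_j^--m_j^{\rm rel}\big).$$

We compute their Jacobian with respect to the $n$ tree variables $y_j^\pm$. For each source, the map $(y_j^-,y_j^+)\mapsto(m_j^{\rm src},J_j^+)$ has determinant $F'(\alpha_j)\bar F(\alpha_j)$. With the source masses fixed, the relay masses are unchanged exactly along the direction $\delta J_j^+=1/\eta_j$. The derivative of $m_n$ in this direction is
$$D_I=\frac1{\eta_{2N}}+\sum_{j\in I}\Big(\frac1{\eta_{j-1}}-\frac1{\eta_j}\Big).$$
The full determinant is therefore
$$\pm D_I\prod_{j=0}^{2N}F'(\alpha_j)\bar F(\alpha_j)\eta_j, \tag{B.1}$$
where the sign $\pm$ depends only on the ordering of coordinates.

For $I=\emptyset$ we have $D_I>0$. If $I$ consists of the odd indices, then
$$D_I=\frac1{\eta(\alpha)}+N\Big(\frac1{\eta(\alpha)}-\frac1{\eta(\alpha')}\Big).$$
Fix $N$ so large that this is negative.

**Step 3: heights.** Give the two end sources mass $M$ and the other sources mass one. On each edge from source $j$ to a relay, take $y=\alpha_j/2$. On the two outer edges, take $y=M\alpha-\alpha/2$.

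Assign heights $x^*$: zero to the ground, $1$ to the sink, $M$ to the relays, and $M+1$ to the sources. Let $\rho$ be the vector of masses at time $\tau$. Choose symmetric $\kappa^*_{ij}\ge0$ so that the rates of the chain equal
$$\kappa^*_{ij}(x_i-x_j)_+/\rho_i\qquad\text{at }x=x^* .$$
For $x$ near $x^*$, with $x_0=0$, these rates give masses $m^*(x)$ at time $\tau$. The map $m^*$ is smooth, and $m^*(x^*)=\rho$.

Use the height differences along the tree edges as coordinates for $x$. Each $y$ is proportional to its own coordinate, with a factor that stays bounded above and away from zero as $M\to\infty$. The side rates have derivatives $O(1/M)$. By the formulas in Step 1, the derivatives of the masses with respect to the $y$'s and the side rates stay bounded.

The determinant (B.1) does not depend on $M$. So for large $M$, the two choices of $I$ give nonzero determinants $\det Dm^*(x^*)$ of opposite sign. Hence the two maps $\log(\rho/m^*)$ have degrees $+1$ and $-1$ on a small ball $O$ around $x^*$, with $\overline O\subset(0,\infty)^n$.

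**Step 4: reversible approximation.** Add $1/\Lambda$ to all initial masses, and put $\kappa_{ij}=(\kappa_{ij}^*+1/\Lambda)/\Lambda$ on the edges of $\mathbb G$. Set $a=\Lambda x$.

As $\Lambda\to\infty$, we have $\beta(\Lambda z)/\Lambda\to z_+$ uniformly in $z$, and $\pi\to0$ uniformly on $\overline O$. The map $Q\mapsto\mathbb Ee^{\tau Q}$ is continuous on sub-Markov generators, by dominated convergence. So $m(\Lambda x)\to m^*(x)$ uniformly on $\overline O$. For large $\Lambda$, the two maps $R$ have degrees $+1$ and $-1$ on $\Lambda O$. ∎

*Proof of Proposition B.1.* Join the two sets of data by a segment. By Lemma B.2 and homotopy invariance, the two maps have the same degree on a sufficiently large ball $O'$. For at least one of them, this differs from its degree on the ball $O_1$ of Lemma B.3. Take $O_2=O'\setminus\overline{O_1}$ and use additivity of the degree. ∎

## C From the Network to Diffusions

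Fix the data of Proposition B.1. Diffusions with thin barriers are known to approximate Markov chains (see Bobrowski et al., 2017). We need exact equality of stopped laws, which we obtain from the fixed point index.

We use three standard results.

**(T1)** A symmetric Markov semigroup $P_s=e^{sL}$ is bounded analytic on $L^q$ for $1<q<\infty$. It satisfies $\|\sup_s|P_sf|\|_2\le C\|f\|_2$ with an absolute constant. For bounded $h$, the operator $L\int_0^\infty h(s)P_s\,\mathrm ds$ is bounded on $L^q$ (Stein, 1970).

**(T2)** Suppose a weighted Sobolev inequality $\|f\|_r^2\le C(\|\nabla f\|_2^2+\|f\|_2^2)$, with $r>2$, holds for functions compactly supported in an open set. Then nonnegative subsolutions of the weighted heat equation are bounded on interior cylinders by a constant times their $L^1$ norm on a larger cylinder. The constant depends only on $C$, $r$ and the cylinders. For weights locally bounded above and below, bounded solutions satisfy interior Hölder estimates. This is De Giorgi–Nash–Moser theory (Saloff-Coste, 2002, Chapter 5).

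**(T3)** Compact maps of a closed convex subset of a normed space have a fixed point index. It has the existence, homotopy and commutativity properties, and in finite dimension it equals the degree of the identity minus the map (Granas and Dugundji, 2003).

### C.1 Construction

Choose open boxes $C_1,\dots,C_n$ with $|C_i|=v_i$. Place $C_1,\dots,C_{n-1}$ side by side along the first axis, with a common cross-section. Place $C_n$ on top of all of them along the second axis, so that together they fill a box. Let $C_0$ be its exterior.

The common face $\Gamma_{ij}$ has positive area exactly when $ij$ is an edge of $\mathbb G$. Let $\Gamma$ be the union of the faces. Choose a smooth positive $w$ with $\int_{\Gamma_{ij}}w=\kappa_{ij}$.

We shrink this picture by a factor $\varepsilon$, writing $z=x/\varepsilon$. Let $\delta(z)$ be the sup-norm distance from $z$ to $\Gamma$, and define the following sets.

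- The *cells* are $D_i=\{x:z\in C_i,\ \delta(z)>\varepsilon/2+\varepsilon^2\}$.
- The *structure* is the box $S=\mathbb R^d\setminus D_0$.
- The *wall* is $\mathcal W=S\setminus\bigcup_{i\ge1}D_i$, and its *core* is $\{\delta(z)\le\varepsilon/2\}$.

Take a smooth $\omega$ equal to $1$ on $D_0$, to $\rho_i/v_i$ on $D_i$, and to $\varepsilon^3w(z)$ on the core. On the rest of the wall, require $\varepsilon^3w(z)\le\omega\le C$. Fix a nonzero smooth function $0\le\chi\le1$ supported in $\{1<|x|<2\}$. Our target density is
$$\mu=\nu\,(\omega+b_\varepsilon\chi),$$
where $b_\varepsilon=O(\varepsilon^d)$ makes the total mass one.

Let $\zeta_i(x)$ be the fraction of the cube of side $\varepsilon$ centered at $z$ that lies in $C_i$. For $a\in\mathbb R^n$, put $\ell_a=\sum_{i\ge1}a_i\zeta_i$. This function equals $a_i$ on $D_i$ and is affine across the flat parts of the core. Write $\langle f\rangle\in\mathbb R^n$ for the vector of Lebesgue averages of $f$ over $D_1,\dots,D_n$.

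Let $A_0$ bound $|a|_\infty$ on $O_1\cup O_2$. Put $A_1=A_0+\max_i|\log(v_i/\rho_i)|$ and $A=A_1+1$. Let
$$\mathcal K=\{\psi\in C(\mathbb R^d):|\psi|\le A\},$$
with the norm $\sup_x|\psi(x)|/(1+|x|)$. For $\psi\in\mathcal K$, set
$$p=\mu e^{-\psi},\qquad u=\nu/p,\qquad T=F(-L),\qquad U=Tu,\qquad\gamma=\frac{\int\psi\chi\,\mathrm dx}{\int\chi\,\mathrm dx}.$$
Here $p$ is not normalized, and $L$ is the generator of the form $\int|\nabla f|^2\mathrm dp$ on $L^2(p)$. By symmetry, the stopped law has density $pU$. We therefore want $U=e^\psi$.

Let $[\cdot]_A$ denote truncation to $[-A,A]$. For $\theta\in[0,1]$, define
$$\Phi_\theta(\psi)=\big[(1-\theta)(\log U-\gamma\chi)+\theta\,\ell_{\langle\log U\rangle}\big]_A .$$

For fixed $\varepsilon$, this is a compact homotopy of $\mathcal K$. Indeed, $u$ and $U$ are bounded above and away from zero, uniformly in $\psi$. Times below $s$ contribute at most $\mathbb P(\tau<s)\|u\|_\infty$ to $U$, and later times contribute a locally equicontinuous family by (T2). This gives compactness. If $\psi_j\to\psi$, bounded pointwise convergence of the coefficients gives strong convergence of the resolvents. So $U_j\to U$ in $L^2$, and then locally uniformly.

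### C.2 Estimates as the Structure Shrinks

Limits below are along sequences $\varepsilon\to0$ with arbitrary $\psi\in\mathcal K$. Constants do not depend on $\varepsilon$ or $\psi$, and "bounded" means uniformly so.

A hat on a measure denotes division by $\nu(0)\varepsilon^d$. Write
$$\|f\|^2=\int f^2\,\mathrm d\hat p,\qquad\mathcal E(f)=\int|\nabla f|^2\,\mathrm d\hat p,\qquad G=(1-L)^{-1}.$$
In the variable $z$, the weight in $\mathcal E$ is of order $\varepsilon^{-2}$ on the cells near the origin, of order $\varepsilon$ on the core, and at least of order $\varepsilon$ in between. Convergence in measure or mean square on $D_1,\dots,D_n$ or on the core refers to normalized Lebesgue measure.

Let $r=2d/(d-1)$. For $\Omega=S$ and $\Omega=B_5\setminus S$,
$$\Big(\frac1{|\Omega|}\int_\Omega|f|^r\mathrm dx\Big)^{2/r}\le\frac C{|\Omega|}\int(|\nabla f|^2+f^2)\,\mathrm dp. \tag{C.1}$$
For $B_5\setminus S$ this is the Sobolev inequality under a uniform cone condition. For $S$, work in the variable $z$ and apply that inequality to each inner cell. Cover the wall, with bounded overlap, by cubes $E$ of side $10\varepsilon$ centered on $\Gamma$. The part $E'$ of $E$ in the inner cells has a fixed fraction of its volume. The Sobolev–Poincaré inequality then gives
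$$\|f\|_{L^r(E)}\le C\varepsilon^{1/2}\|\nabla_zf\|_{L^2(E)}+C\|f\|_{L^r(E')}.$$
Summing the $r$th powers proves (C.1).

By (C.1), the inequality in (T2) holds uniformly for $\hat p$ on $B_5$. Hence, with $C(s)$ nonincreasing,
$$\sup_{B_4}P_s|f|\le C(s)\|f\|_{L^1(\hat p)}. \tag{C.2}$$

On a fixed annulus around the origin, (T2) also applies with the weight $p$. Suppose $f_s\ge0$ is a subsolution there with zero initial values. Extending it by zero to negative times gives, on each sphere $\Sigma$ inside the annulus,
$$\sup_s\sup_\Sigma f_s\le C\sup_s\|f_s\|_{L^1(p)}. \tag{C.3}$$

**Lemma C.1.**

*(i) $T(u1_{\mathcal W})\to0$ uniformly on $B_4$.*

*(ii) If $h$ is bounded, vanishes on $S$, and tends to zero in $L^1(p)$, then $G|h|\to0$ and $T|h|\to0$ uniformly on $B_3$.*

*(iii) If $g$ is bounded and supported in $S$, then $\|1_{S^c}Gg\|\to0$ and $\|1_{S^c}Tg\|\to0$.*

*Proof.* For $E\subset\Omega$, with $\Omega$ as in (C.1), we claim that
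$$\|G(u1_E)\|_\infty\le C(|E|/|\Omega|)^{1/d}. \tag{C.4}$$
Put $f=G(u1_E)$, $f_k=(f-k)_+$ and $y(k)=|E\cap\{f>k\}|/|\Omega|$ for $k\ge0$. Testing the equation for $f$ with $f_k$ gives
$$\int(|\nabla f_k|^2+f_k^2)\,\mathrm dp\le\int_Ef_k\,\mathrm d\nu .$$
By (C.1) and Hölder's inequality, $y(k')\le C(k'-k)^{-r}y(k)^{r-1}$ for $k'>k$. Stampacchia's iteration lemma (Kinderlehrer and Stampacchia, 1980, Lemma II.B.1) gives $y(k)=0$ at $k=Cy(0)^{1-2/r}$. The last display then forces $f_k=0$, which proves (C.4).

(i) By admissibility, $Tf\le CGf+\mathbb E[P_\tau f;\tau\ge s_0]$ for $f\ge0$. Both $|\mathcal W|/|S|$ and $\|u1_{\mathcal W}\|_{L^1(\hat p)}$ are $O(\varepsilon)$. Apply (C.4) and (C.2).

(ii) Assume $h\ge0$. For $\eta>0$ we have $h1_{B_4}\le\eta+Cu1_E$, where $E=B_4\cap\{h>\eta\}$ has vanishing measure. So (C.4) gives $G(h1_{B_4})\to0$. By (C.3), $P_s(h1_{B_4^c})\to0$ on $\partial B_3$ uniformly in $s$, and hence in $B_3$ by the maximum principle. This proves the claim for $G$.

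By (T1), $h^*=1_{S^c}\sup_sP_sh$ also satisfies the hypotheses of (ii). Fix $s>\eta>0$ and write $sP_sh=\int_0^sP_{s-s'}P_{s'}h\,\mathrm ds'$. Split $P_{s'}h$ into its parts on $S^c$ and $S$, and apply (C.2) to the second part when $s-s'\ge\eta$. On $B_3$ this gives
$$sP_sh\le e^sGh^*+C\eta+C(\eta)\,e^s\,\hat p(S)\sup_SGh .$$
Let $\varepsilon\to0$ and then $\eta\to0$. Thus $\sup_{B_3}P_sh\to0$ for every $s>0$, and dominated convergence gives the claim for $T$.

(iii) The function $h=1_{S^c}Tg$ is bounded, and $\|h\|_{L^1(p)}=O(\varepsilon^d)$. By symmetry and (ii), $\|h\|^2=\int g\,Th\,\mathrm d\hat p\to0$. The same argument applies to $G$. ∎

Next we construct test functions. For $a,h\in\mathbb R^n$, with $a_0=h_0=0$, let $\Psi$ be a Lipschitz function on the simplex with vertices $e_0,\dots,e_n$ such that
$$\Psi\big((1-y)e_i+ye_j\big)=h_i+(h_j-h_i)\frac{\int_0^ye^{(a_j-a_i)y'}\mathrm dy'}{\int_0^1e^{(a_j-a_i)y'}\mathrm dy'} .$$
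Put $H_{a,h}=\Psi(\zeta_0,\dots,\zeta_n)$. For $a=0$ we take $\Psi$ linear, so that $H_{0,h}=\ell_h$. The measure $|\nabla H_{a,h}|^2\hat\mu$ is at most a constant times normalized Lebesgue measure on the core.

**Lemma C.2.** *Suppose $\mathcal E(f)+\|f\|^2$ is bounded. Along a subsequence, $f$ converges in mean square on each $D_i$, $i\ge1$, to a constant $f_i$. With $f_0=0$,*
$$\int\nabla H_{a,h}\cdot\nabla f\;e^{-\ell_a}\,\mathrm d\hat\mu\longrightarrow\sum_{i<j}c_{ij}(h_i-h_j)(f_i-f_j). \tag{C.5}$$
*If all $f_i=0$ and $\mathcal E(f)\to0$, then $f\to0$ in measure on the core.*

*Proof.* Work in the variable $z$. On each inner cell, $\int|\nabla_zf|^2\mathrm dz=O(\varepsilon^2)$. So a subsequence converges to a constant in $H^1$. On the part of $D_0$ in a fixed $z$-ball, the same gradient bound holds, and (C.1) for $B_5\setminus S$ gives $\int f^2\mathrm dz=O(\varepsilon)$.

The traces on the cell faces therefore converge to $f_i$ in $L^2$. Crossing the layer of thickness $\varepsilon^2$ between a cell and the core changes a trace by $O(\varepsilon^{1/2})$ in $L^2$.

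The part of the core within $C\varepsilon$ of the boundaries of the faces has relative volume $O(\varepsilon)$. By Cauchy–Schwarz it does not contribute to the limit. On the remaining part over $\Gamma_{ij}$, the gradient of $H_{a,h}$ is normal to the face, and the normal derivative from $i$ to $j$ satisfies
$$e^{-\ell_a}\partial_{\rm n}H_{a,h}=\frac{c_{ij}}{\varepsilon\kappa_{ij}}(h_j-h_i).$$
The energy weight there is $\varepsilon(w+o(1))$. Integrating in the normal direction, and then over $\Gamma_{ij}$, gives (C.5). The last assertion follows by integrating $\partial_{\rm n}f$ from a face into the core. ∎

Put $g=(u-1)1_{D_1\cup\dots\cup D_n}$ and $V=Tg$. Then $1+V$ is bounded above and away from zero. Since $F(r)\le C/(1+r)$, the quantities $\|V\|$, $\|LV\|$ and $\mathcal E(V)$ are bounded.

**Lemma C.3.** *Suppose $\psi\to0$ in $\nu$-measure. Then*
$$U=1+V+o(1)\quad\text{uniformly on }B_3. \tag{C.6}$$
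*If moreover $\psi-\ell_a\to0$ in measure on $D_1,\dots,D_n$ and on the core, then $\langle\log U\rangle\to a-R(a)$.*

*Proof.* Decompose $u-1=g+(u-1)1_{S^c}+(u-1)1_{\mathcal W}$. Since $|u-1|\le Cu$, parts (i) and (ii) of Lemma C.1 give (C.6).

Identify $k\in\mathbb R^n$ with $\sum_ik_i1_{D_i}$. Let $f=Gk$ and test $(1-L)f=k$ with $H_{a,h}$. The bound on $|\nabla H_{a,h}|^2\hat\mu$ lets us replace $e^{-\psi}$ by $e^{-\ell_a}$ in the energy term. Also $\hat p(D_i)\to\pi_i$ and $\hat p(\mathcal W)\to0$. By (C.5), every subsequential limit solves
$$\pi_if_i+\sum_jc_{ij}(f_i-f_j)=\pi_ik_i .$$
Together with Lemma C.1(iii), this shows that $\|Gk-(1-Q)^{-1}k\|\to0$.

By contractivity, the corresponding statement holds for every polynomial in $G$. The function $F(r)$ is a uniform limit of polynomials in $(1+r)^{-1}$, so $\|Tk-F(-Q)k\|\to0$.

Finally, $\|g-k\|\to0$ for $k_i=v_i/\pi_i-1$. Reversibility gives $1+(F(-Q)k)_i=m_i(a)/\pi_i$, and the logarithm of this number is $a_i-R_i(a)$. ∎

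### C.3 Limits of Fixed Points

**Lemma C.4.** *Suppose $\psi=\Phi_\theta(\psi)$, where $\theta$ may depend on $\varepsilon$, and $\langle\psi\rangle\to a$ with $|a|_\infty\le A_0$. Then $R(a)=0$ and $\|u-1\|_{L^1(p)}\to0$. Moreover $\gamma\to0$ and $\sup_{B_3}|\log U|\le A_1+o(1)$.*

*Proof.* We may pass to subsequences throughout.

**The exterior.** We first note that a bounded $f$ with $\|(f-Tf)_+\|_{L^1(p)}\to0$ converges in $\nu$-measure to a constant along a subsequence. Indeed, $T$ preserves integrals, so $f-Tf\to0$ in $L^1(p)$ and $L^2(p)$. The inequality $rF(r)^2\le C(1-F(r))$ and the spectral theorem give $\int|\nabla Tf|^2\mathrm dp\to0$. Now apply the Poincaré inequality on an increasing sequence of annuli.

We have $\|u-e^\psi\|_{L^1(p)}=\int|\nu-\mu|\to0$. Off $S$, the fixed point equation reads
$$\psi=[(1-\theta)(\log U-\gamma\chi)]_A .$$
Assume $\gamma\ge0$; the other case is symmetric. Then $(e^\psi-1)_+\le(U-1)_+$ off $S$. By the observation above, $(e^\psi-1)_+$ tends to a constant.

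If that constant were positive, $\psi$, $\log U$ and $\gamma$ would tend to the same positive number. This contradicts the fixed point equation on $\{\chi>0\}$. So $\psi_+\to0$, and $\gamma\ge0$ forces $\gamma\to0$.

Now $(1-e^\psi)_+\le(1-U)_++o(1)$ off $S$, so the observation applies again. Thus $\psi$ tends to a constant, which equals $\lim\gamma=0$. This gives $\|u-1\|_{L^1(p)}\to0$ and (C.6).

**The cells.** By Lemma C.2, $V$ tends to a constant $V_i$ on $D_i$. By (C.6) and the fixed point equation, $\psi\to[\log(1+V_i)]_A$ there. Since $|a_i|<A$, we get $\log(1+V_i)=a_i$ and $\psi\to a_i$ in measure on $D_i$.

So $1+g$ differs from a function with values in $[e^{-A_1},e^{A_1}]$ by a bounded function tending to zero in $L^1(\hat p)$. By (C.2), dominated convergence and (C.6), $\sup_{B_3}|\log U|\le A_1+o(1)$. Truncation is therefore inactive on $B_3$, and
$$\psi=(1-\theta)\log(1+V)+\theta\ell_a+o(1)\quad\text{uniformly on }S. \tag{C.7}$$

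**The wall.** Let $\Theta(y)=\int_1^yx^{\theta-1}\mathrm dx$ and $f=\Theta(1+V)-\Theta(e^{\ell_a})$. Then $\mathcal E(f)$ is bounded. By the previous step and Lemma C.1(iii), $\|f\|\to0$. Hence
$$\int\nabla V\cdot\nabla f\,\mathrm d\hat p=-\int f\,LV\,\mathrm d\hat p\to0 .$$
Substitute $\nabla V=(1+V)^{1-\theta}(\nabla f+e^{\theta\ell_a}\nabla\ell_a)$ and use (C.7). This gives
$$\int(1+V)^{1-\theta}|\nabla f|^2\,\mathrm d\hat p=-\int\nabla\ell_a\cdot\nabla f\,\mathrm d\hat\mu+o(1).$$
The right side tends to zero by (C.5), applied to $H_{0,a}=\ell_a$.

By the last part of Lemma C.2, $f\to0$ in measure on the core. So do $\log(1+V)-\ell_a$ and, by (C.7), $\psi-\ell_a$. Lemma C.3 now gives $\langle\log U\rangle\to a-R(a)$. The step on the cells gave $\langle\log U\rangle\to a$, so $R(a)=0$. ∎

### C.4 Proof of Proposition 3.4

**Two fixed points.** Let $\mathcal O_k=\{\psi\in\mathcal K:\langle\psi\rangle\in O_k\}$. For small $\varepsilon$, Lemma C.4 shows that no $\Phi_\theta$ has a fixed point on the relative boundary of $\mathcal O_k$. So $\Phi_0$ and $\Phi_1$ have the same index on $\mathcal O_k$.

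The map $\Phi_1$ is the composition of $\psi\mapsto\langle\log U\rangle$ with $a\mapsto[\ell_a]_A$. By commutativity, its index is the degree on $O_k$ of
$$a\longmapsto a-\langle\log U\rangle\big|_{\psi=\ell_a}.$$
By Lemma C.3, applied along convergent sequences of $a$, this map converges to $R$ uniformly on $\overline{O_k}$. The index is thus $\deg(R,O_k,0)\ne0$. Hence $\Phi_0$ has a fixed point in each of $\mathcal O_1$ and $\mathcal O_2$.

**Removing the truncation.** Let $\psi$ be either fixed point, with $\varepsilon$ small. By Lemma C.4, truncation is inactive on $B_3$. On $\{2<|x|<3\}$ we have $u=e^\psi=U\in[1/M,M]$, where $M=e^{A_1+1/2}$.

Apply (C.3) to $(P_su-M)_+$ and $(1/M-P_su)_+$. Their $L^1(p)$ norms are at most $\|u-1\|_{L^1(p)}\to0$. So $P_su\in[e^{-A},e^A]$ on $\partial B_{5/2}$ for all $s$. Outside this sphere the initial value $u=e^\psi$ obeys the same bounds. By the maximum principle, so do $P_su$ and $U$. Truncation is therefore inactive everywhere, and
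$$\mu=pe^\psi=pUe^{-\gamma\chi}.$$
Both $\mu$ and $pU$ have mass one, so $\gamma=0$ and $pU=\mu$.

The two fixed points are distinct and both have $\gamma=0$, so they do not differ by a constant. After normalization they give two distinct densities with the same stopped law $\mu$.

**Regularity.** Now fix $\varepsilon$. Split the law of $\tau$ at $s_0$. By (T1), $LT$ is bounded on $L^q(p)$ for $1<q<\infty$. Since $e^\psi=U=Tu$ and $u$ is bounded, we have $\nabla\psi\in L^2(\mu)$ and
$$\operatorname{div}(\mu\nabla\psi)=p\,LU\in L^q_{\rm loc}.$$
Elliptic regularity gives $\psi\in W^{2,q}_{\rm loc}$ for all $q$.

The function $u-U=(\nu/\mu-1)U$ is then in $W^{2,q}$ and has compact support. So $Lu\in L^q(p)$, and $L(LU)=LT(Lu)\in L^q(p)$. It follows that $LU$ is locally Hölder continuous, and Schauder estimates give $\psi\in C^2$.

Finally, $\log(\mu/\nu)$ is smooth with compact support. Both normalized densities thus lie in $\mathcal P$ and have the stated properties. ∎

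## D Proof of Proposition 4.1

(i) Let $(e_j)$ be an orthonormal basis of the separable Hilbert space in which $\xi$ takes values. Define finite signed measures $\Pi_j(E)=\mathbb E[1_E(P)\langle\xi_P(Y),e_j\rangle]$. Then
$$\operatorname{KCCSD}=\sum_j\iint K\,\mathrm d\Pi_j\,\mathrm d\Pi_j .$$
By universality this vanishes exactly when every $\Pi_j$ does, that is, when $\mathbb E[\xi_P(Y)\mid P]=0$ almost surely.

(ii) Take $p,q$ from Proposition 3.4 and put $h=q/p$. For small $\eta>0$, the functions
$$r_p=p\,\big(1+\eta(h-1)\big),\qquad r_q=q\,\Big(1-\eta\log h+\eta\int\log h\,\mathrm dq\Big)$$
are positive probability densities. Let $P$ be uniform on $\{p,q\}$, and let $Y$ have density $r_P$ given $P$. Since $r_p\ne p$, the model is miscalibrated.

The assumptions give $\nabla p,\nabla q\in L^1$. So the Stein features are integrable, and integration by parts yields
$$\mathbb E_{r_p}\xi_p(Y)=-\int l(y,\cdot)\,p\,\nabla(r_p/p)\,\mathrm dy=-\eta\int l(y,\cdot)\,p\,\nabla h\,\mathrm dy=-\mathbb E_{r_q}\xi_q(Y).$$
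Since $K_\tau(p,\cdot)=K_\tau(q,\cdot)$, the two contributions cancel and $\operatorname{KCCSD}=0$. ∎
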